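\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Term}{\mathit{Term}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of $\tilde{\mathcal{O}}(H\sqrt{T})$ Regret for Adversarial Restless Bandits\\ with Unknown Transitions and Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an adversarial restless multi-armed bandit, a decision maker controls $N$ Markov arms with $S$ states each and may activate at most $B$ of them at a time. The transitions are unknown, the rewards change arbitrarily over $T$ episodes of length $H$, and only the collected rewards are seen. The main theorem of Xiong and Li (2024) asserts $\tO(H\sqrt T)$ regret for this problem. We show that the theorem is false as printed: its algorithm has linear regret on a two-arm instance, and no algorithm attains its dependence on $S$. We then give a short proof of the asserted rate in $H$ and $T$, using a simpler algorithm. With high probability the regret is $\tO(BHS\sqrt{NT})$, with no lower-order terms, and the activation constraint always holds. The proof compares the true and empirical models through one edgewise inequality and H\"older's inequality. The algorithm does not run in polynomial time, which is unavoidable unless $\mathrm{NP}=\mathrm{RP}$.
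\end{abstract}

\section{Introduction}\label{sec:intro}

A restless multi-armed bandit (RMAB) \citep{whittle} is a family of Markov decision processes (MDPs), called arms, that share one budget: the decision maker (DM) may activate no more than $B$ of the $N$ arms at any decision epoch. \citet{xiongli} introduced an episodic version with adversarial rewards, unknown transitions and bandit feedback. Their Theorem~5.1 states that, with probability at least $1-3\epsilon$, their algorithm \texttt{UCMD-ARMAB} has regret
\begin{equation}\label{eq:claim}
\tO\Big(NH\sqrt T+H\sqrt{NT}+B\sqrt{SNTH}\Big)
\end{equation}
against the best fixed policy that respects the budget. They summarize this as $\tO(H\sqrt T)$.

This statement cannot be proved as it stands. \texttt{UCMD-ARMAB} can have linear regret, and \eqref{eq:claim} is smaller than a lower bound that holds for all algorithms (Proposition~\ref{prop:neg}). The rate $\tO(H\sqrt T)$ is nevertheless attainable, with polynomial dependence on the other parameters. We prove it with the same model, feedback, benchmark and confidence level (Theorem~\ref{thm:main}). Remark~\ref{rem:compare} lists the differences between the two statements.

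\begin{table}[t]
\centering
\caption{Regret for adversarial RMAB under the hard budget. The first two rows give the leading terms of general results applied to the joint chain, which has $J=\sum_{b\le B}\binom Nb$ actions.}
\label{tab:compare}
\smallskip
\small
\begin{tabular}{|l|l|l|}
\hline
Paper & Method & Regret\\
\hline\hline
\citet{jin20} & Upper occupancy bounds & $\tO(H^2S^N\sqrt{JT})$\\
\citet{litsuchiya,zhang26} & Bias-corrected losses & $\tO(H^{3/2}\sqrt{S^NJT})$\\
\hline
\citet{xiongli} & Relaxation and index policy & claimed \eqref{eq:claim}; can be $\Omega(T)$\\
\hline
\textbf{This work} & \textbf{Damped empirical model} & $\tO(BHS\sqrt{NT})$\\
\hline
\end{tabular}
\end{table}

Our algorithm has three parts. First, it replaces the unknown transitions by the empirical ones, slightly damped (Section~\ref{sec:damp}). The damped probabilities lie below a geometric mean of the true kernel and some other kernel. Such an inequality survives multiplication along a trajectory of any length, so errors do not accumulate over the $H$ epochs. Second, the algorithm runs online mirror descent (OMD) on the vector of activation frequencies (Section~\ref{sec:omd}). It uses feasible policies only, so nothing has to be rounded. Third, it damps the importance-weighted loss estimates in the same way (Section~\ref{sec:est}). The same inequality, with the two models exchanged, controls their bias.

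The proof needs no optimization over confidence sets, relaxed linear program, index policy, upper occupancy bound or value function. Apart from elementary convexity, it uses only the inequalities of H\"older, Markov and Azuma--Hoeffding.

\textbf{Notations.} We write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. Products, powers and inequalities of vectors are entrywise, and $\mathbf 1$ is the all-ones vector. The symbol $\tO$ hides logarithmic factors.

\section{Related Work}

We group the relevant work into three topics and indicate what we borrow from each.

\textbf{Adversarial MDP.} Entropic OMD over occupancy measures is due to \citet{zimin}. It was extended to unknown transitions by \citet{rosenberg}, and \citet{jin20} obtained $\sqrt T$ regret under bandit feedback as well. \citet{litsuchiya} and \citet{zhang26} recently reached the minimax rate for layered MDPs. Applied directly to an RMAB, these bounds are exponential in $N$ and superlinear in $H$ (Table~\ref{tab:compare}). Kernels of total mass less than one appear in \citet{jin23}, \citet{zhang26} and \citet{litsuchiya}, and the last of these also discards observations that follow a rarely seen transition. Our damping is a soft version of these devices. Our estimator and its concentration argument adapt implicit exploration \citep{kocak,neu15}.

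\textbf{Horizon-free learning.} \citet{liwangyang} showed that most trajectories have comparable probabilities under the true and empirical models, because first-order errors cancel within each row of the kernel. This is the closest antecedent of Lemma~\ref{lem:edge}, which expresses the cancellation as an edgewise inequality. The step from that lemma to Lemma~\ref{lem:holder} is the composition and probability-preservation argument for R\'enyi divergence; see \citet{mironov}. \citet{ji} prove horizon-free regret for adversarial linear mixture MDPs with full information.

\textbf{RMAB.} When the rewards are stochastic, an RMAB is a factored MDP, and regret polynomial in $N$ is known if planning cost is ignored \citep{osband,tian}. The adversarial model, and the proposal to treat it by OMD with optimistic estimates, come from \citet{xiongli}. We know of no earlier correction of their theorem and no other proof of its rate.

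\section{Model and Problem Formulation}\label{sec:model}

We recall the model and then write the reward of a policy as a linear function.

\subsection{Adversarial RMAB}

Each arm $n\in[N]$ has a state space $\cS$ of size $S$, the actions $0$ (passive) and $1$ (active), and a transition kernel $P_n(s'|s,a)$. An episode starts from fixed states and lasts $H$ decision epochs. At each epoch the DM sees all states and activates at most $B$ arms, where $1\le B\le N$. The arms then move independently. In episode $t$, arm $n$ in state $s$ pays $r_n^t(s,1)\in[0,1]$ if active and $r_n^t(s,0)=0$ if passive.

A \emph{rule} maps the states seen so far in an episode to a set of at most $B$ arms. A \emph{policy} $\pi$ is a distribution over the finitely many rules, and one rule is drawn at the start of the episode. This includes all randomized Markov policies that respect the budget. We write $R_t(\pi)$ for the expected total reward of $\pi$ in one episode with rewards $r^t$. Our upper bound and its proof are unchanged if rules must activate exactly $B$ arms, and they need no unichain assumption.

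\subsection{Online Setting and Learning Regret}

The DM does not know the kernels. Before episode $t$ it chooses a policy $\pi^t$, and an adversary chooses $r^t$. Both may use the earlier episodes. The DM then observes the trajectory $\tau_t$, consisting of all states and actions including the final states, together with the rewards it collected. Its regret is
\[
\Delta(T)=\max_\pi\sum_{t=1}^TR_t(\pi)-\sum_{t=1}^TR_t(\pi^t).
\]
We denote a maximizer by $\pi^{opt}$, and the expectation given the past, $\pi^t$ and $r^t$ by $\E_t$.

\subsection{Occupancy Measures}

An \emph{edge} is a tuple $e=(n,s,a,s')$, and $(n,s,a)$ is its \emph{row}. There are $2NS$ rows of $S$ edges each. A \emph{kernel} is a nonnegative function on edges that sums to one on each row. The true kernel is $P(e)=P_n(s'|s,a)$.

For any nonnegative function $Q$ on edges, let $Q(\tau)$ be the product of $Q(e)$ over the $NH$ transitions of the trajectory $\tau$, with multiplicity. Let $\pi(\tau)$ be the probability that a rule drawn from $\pi$ chooses the actions of $\tau$ when shown its states. If $Q$ is a kernel, then $\pi(\tau)Q(\tau)$ is the probability of $\tau$ under $\pi$ and $Q$.

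An episode has $BH$ activation slots. Label a slot $(n,s)$ if it is used on arm $n$ in state $s$, and $0$ if it is unused. There are $d=NS+1$ labels. Let $y(\tau)\in[0,1]^d$ be the probability vector of label frequencies, and put $y_t=y(\tau_t)$. Define the losses $\ell_t(n,s)=1-r_n^t(s,1)$ and $\ell_t(0)=1$. With the occupancy measure
\[
\mu(\pi,Q)=\sum_\tau\pi(\tau)\,Q(\tau)\,y(\tau),
\]
we have
\begin{equation}\label{eq:linear}
R_t(\pi)=BH\big(1-\ip{\mu(\pi,P)}{\ell_t}\big).
\end{equation}

\section{RL Algorithm for Adversarial RMAB}\label{sec:alg}

Algorithm~\ref{alg:main} gives the whole procedure, and this section explains its parts. Fix $\epsilon\in(0,1/3)$ and set
\begin{equation}\label{eq:param}
L=\ln\frac{4NS^2HT}{\epsilon},\qquad
\alpha=5S\sqrt{\frac{NL}{T}},\qquad
K=\frac{4L}{\alpha},\qquad
\eta=\frac{\alpha}{d}.
\end{equation}
Our goal is the bound $\Delta(T)\le 10\alpha L\cdot BHT$. Any choice of policies satisfies it if $\alpha L>1/2$, so we assume $\alpha L\le1/2$ from now on. Since $L\ge2$, this gives $\alpha\le1/4$ and $K\ge16L$.

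\begin{algorithm}[t]
\caption{Damped OMD}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The parameters \eqref{eq:param} and $\tilde x_1=\mathbf 1/d$.
\FOR{$t=1,\dots,T$}
\STATE Compute the empirical kernel $\hat P_t$ and the damping factor $v_t$ in \eqref{eq:damp}.
\STATE Project $\tilde x_t$ as in \eqref{eq:proj} to obtain $x_t$.
\STATE Play a policy $\pi^t$ with $\mu(\pi^t,v_t\hat P_t)\le x_t$.
\STATE Form $\hat\ell_t$ by \eqref{eq:est} and set $\tilde x_{t+1}(i)=x_t(i)/(1+\eta\hat\ell_t(i))$ for each label $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Damped Transitions}\label{sec:damp}

Let $C_t(e)$ be the number of uses of the edge $e$ before episode $t$, and $M_t(e)$ the number of uses of its row. The empirical kernel is $\hat P_t=C_t/M_t$, taken to be uniform on unused rows. The damping factor is
\begin{equation}\label{eq:damp}
v_t(e)=\Big(1-\frac{2K}{C_t(e)}-\frac{SK}{M_t(e)}\Big)_+,
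\end{equation}
with $v_t(e)=0$ if $C_t(e)=0$. Let $\cE_t$ be the event, determined before episode $t$, that
\[
\Big|\sqrt{C_t(e)}-\sqrt{M_t(e)P(e)}\Big|\le\sqrt L\qquad\text{for every edge }e.
\]

\begin{lemma}\label{lem:conc}
With probability at least $1-\epsilon$, all of $\cE_1,\dots,\cE_T$ hold.
\end{lemma}

The next lemma is the main step. Its kernel $G$ is used only in the analysis. Roughly, $G$ is found by moving from $Q'$ towards $Q$ and continuing $1/\alpha$ times as far.

\begin{lemma}\label{lem:edge}
Suppose that $\cE_t$ holds, and let $(Q,Q')$ be $(\hat P_t,P)$ or $(P,\hat P_t)$. Then there is a kernel $G$ such that $v_tQ\le (Q')^{1-\alpha}G^{\alpha}$.
\end{lemma}

H\"older's inequality turns this into a comparison of occupancy measures, for all policies at once.

\begin{lemma}\label{lem:holder}
On $\cE_t$, every policy $\pi$ satisfies
\begin{align}
\mu(\pi,v_t\hat P_t)&\le\mu(\pi,P)^{1-\alpha},\label{eq:opt}\\
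\mu(\pi,v_t^2P)&\le\mu(\pi,v_t\hat P_t)^{1-\alpha}.\label{eq:under}
\end{align}
\end{lemma}

\subsection{Choosing a Policy with OMD}\label{sec:omd}

Let $D(x\|x')=\sum_i\big(x(i)\ln\frac{x(i)}{x'(i)}-x(i)+x'(i)\big)\ge0$ be the unnormalized Kullback--Leibler divergence. Given a strictly positive vector $\tilde x_t$, define
\begin{equation}\label{eq:proj}
\cX_t=\big\{x\in\mathbb R^d: x\ge\mu(\pi,v_t\hat P_t)\text{ for some policy }\pi\big\},\qquad
x_t=\operatorname*{arg\,min}_{x\in\cX_t}D(x\|\tilde x_t).
\end{equation}
Since $\mu$ is linear in $\pi$, the set $\cX_t$ is a nonempty polyhedron. The objective is strictly convex and coercive, so $x_t$ is well defined. The DM plays a policy that witnesses $x_t\in\cX_t$. Like every policy, it respects the budget at each epoch.

Because $\cX_t$ is closed under increasing a coordinate, we have $x_t\ge\tilde x_t>0$. First-order optimality then gives, for every $u\in\cX_t$,
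\begin{equation}\label{eq:pyth}
D(u\|\tilde x_t)-D(u\|x_t)=D(x_t\|\tilde x_t)+\ip{u-x_t}{\ln(x_t/\tilde x_t)}\ge0.
\end{equation}

\subsection{Adversarial Loss Estimators}\label{sec:est}

We give episode $t$ the weight $w_t=v_t(\tau_t)^2\in[0,1]$ and set
\begin{equation}\label{eq:est}
\hat\ell_t(i)=\frac{w_t\,y_t(i)\,\ell_t(i)}{x_t(i)+\eta}.
\end{equation}
Bandit feedback suffices, since the DM knows $\ell_t(i)$ whenever $y_t(i)>0$. Put $\kappa=\eta^{-\alpha}\ge1$. On $\cE_t$, inequality \eqref{eq:under} and the choice of $\pi^t$ give
\[
\E_t[w_ty_t]=\mu(\pi^t,v_t^2P)\le x_t^{1-\alpha}\le(x_t+\eta\mathbf 1)^{1-\alpha}\le\kappa\,(x_t+\eta\mathbf 1).
\]
Hence the estimator overshoots by a factor of at most $\kappa$:
\begin{equation}\label{eq:bias}
\E_t[\hat\ell_t]\le\kappa\,\ell_t\qquad\text{on }\cE_t.
\end{equation}

\section{Analysis}\label{sec:analysis}

We state the results and reduce the upper bound to three lemmas. The appendices contain the full proofs.

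\subsection{Main Results}

\begin{theorem}\label{thm:main}
For every instance and every adaptive adversary, with probability at least $1-3\epsilon$, Algorithm~\ref{alg:main} has regret
\[
\Delta(T)\le50\,BHS\sqrt{NT}\,\ln^{3/2}\frac{4NS^2HT}{\epsilon}.
\]
\end{theorem}

The next proposition explains why the statement of \citet{xiongli} has to change. Its instances satisfy all of their assumptions, including that the arms are unichain.

\begin{proposition}\label{prop:neg}
\leavevmode
\begin{enumerate}
\item[(a)] For every $T$ and every step size, there is an instance with $N=S=H=2$ and $B=1$ on which \texttt{UCMD-ARMAB} has $\Delta(T)\ge T/4$ with probability at least $1/2$.
\item[(b)] Let $k\ge2$ be a power of two. For every algorithm, there is an instance with $N=2$, $B=1$, $S=2k-1$ and $H=T=k$ on which $\Delta(T)\ge k^2/100$ with probability at least $1/100$. For these parameters, \eqref{eq:claim} is $\tO(k^{3/2})$.
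\item[(c)] Let $\beta<1$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm with running time $\mathrm{poly}(N,S,H,T)$ has expected regret at most $\mathrm{poly}(N,S,H)\,T^{\beta}$ on all instances.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} differs from the printed theorem in its algorithm, in an additional polynomial factor in $S$, and in its running time. Parts (a), (b) and (c) show that a change of each kind is necessary, although we do not claim that our power of $S$ is optimal.

There is one further difference, which we have not shown to be necessary: our coefficient of $H\sqrt T$ is $B\sqrt N$, where \eqref{eq:claim} has $N$. For fixed $S$, Theorem~\ref{thm:main} gives the bound \eqref{eq:claim} if $B=\mathcal O(\sqrt N)$ or $H=\mathcal O(1)$. We leave the other cases open. For fixed $S$ and every $B$, our bound is at most, up to logarithms, the sum of the three estimates from which \citet{xiongli} derive their theorem. Indeed, their Lemma~5.5 contains a term $HN\sqrt{NT\ln(1/\epsilon)}$ that is missing from \eqref{eq:claim}.
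\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Regret decomposition.} Put $\mu^*=\mu(\pi^{opt},P)$. By \eqref{eq:linear},
\[
\frac{\Delta(T)}{BH}
=\underbrace{\sum_{t=1}^T\ip{w_ty_t-\mu^*}{\ell_t}}_{\Term_1}
+\underbrace{\sum_{t=1}^T(1-w_t)\ip{y_t}{\ell_t}}_{\Term_2}
+\underbrace{\sum_{t=1}^T\ip{\mu(\pi^t,P)-y_t}{\ell_t}}_{\Term_3}.
\]

\textbf{Bounding $\Term_1$.} This is the cost of OMD with bandit feedback. By \eqref{eq:opt}, the single vector $(\mu^*)^{1-\alpha}$ lies in every $\cX_t$, and we use it as the comparator.

\begin{lemma}\label{lem:t1}
With probability at least $1-2\epsilon$, $\Term_1\le5\alpha LT$.
\end{lemma}

\textbf{Bounding $\Term_2$.} This is the cost of damping. It reduces to one harmonic sum for each edge and each row.

\begin{lemma}\label{lem:t2}
On every run, $\Term_2\le4\alpha LT$.
\end{lemma}

\textbf{Bounding $\Term_3$.} This is sampling noise.

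\begin{lemma}\label{lem:t3}
With probability at least $1-\epsilon$, $\Term_3\le\alpha LT$.
\end{lemma}

With probability at least $1-3\epsilon$ all three bounds hold. Then $\Delta(T)\le10BH\alpha LT=50BHS\sqrt{NTL^3}$, which is Theorem~\ref{thm:main}.\qed

\appendix

\section{Proofs in Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:conc}}

We first derive a classical binomial tail bound \citep{okamoto}. Let $X$ be binomial with mean $\nu>0$, so that $\E[\theta^X]\le e^{(\theta-1)\nu}$ for all $\theta>0$. Given $b>0$, take $\theta=b/\sqrt\nu$. Consider the tail $\{X\ge b^2\}$ if $\theta>1$, and $\{X\le b^2\}$ if $\theta<1$. By Markov's inequality and $\ln\theta\ge1-1/\theta$, its probability is at most
\[
\exp\big((\theta-1)\nu-b^2\ln\theta\big)\le\exp\big(-(b-\sqrt\nu)^2\big).
\]
Therefore $\Pr(|\sqrt X-\sqrt\nu|>\sqrt L)\le2e^{-L}$. This is also true when $\nu=0$.

We may generate the process by drawing an i.i.d.\ list of successor states for each row in advance, and reading the next entry whenever the row is used. The number of occurrences of $e$ among the first $M$ entries of its row's list is binomial with mean $MP(e)$. A union bound over the $2NS^2$ edges and over $M\in[HT]$ gives a failure probability of at most $4NS^2HTe^{-L}=\epsilon$.\qed

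\subsection{Proof of Lemma~\ref{lem:edge}}

We construct $G$ one row at a time. Let $M$ be the count of the row. If $M=0$, then $v_t$ vanishes on the row and any $G$ will do. Otherwise define, for each edge $e$ of the row,
\[
p=MQ(e),\qquad q=MQ'(e),\qquad g=q+\frac{p-q+K}{\alpha}.
\]
On $\cE_t$ we have $|\sqrt p-\sqrt q|\le\sqrt L$, and so
\[
(p-q)^2\le L\big(2\sqrt q+\sqrt L\big)^2\le8Lq+2L^2<2\alpha Kq+K^2.
\]
Adding $2K(p-q)+K^2$ to both ends and dividing by $\alpha$ gives $\alpha(g-q)^2<2Kg$. In particular, $g>0$. Since $z^\alpha\ge1+\alpha\ln z\ge1+\alpha(1-1/z)$ for $z>0$,
\begin{equation}\label{eq:gm}
q^{1-\alpha}g^\alpha\ \ge\ q+\alpha q\Big(1-\frac qg\Big)
\ =\ \underbrace{q+\alpha(g-q)}_{=\,p+K}-\frac{\alpha(g-q)^2}{g}\ \ge\ p-K.
\end{equation}
When $q=0$, the first inequality reads $0\ge0$.

The numbers $p$ and the numbers $q$ each sum to $M$ over the row. Hence $G(e)=g/(M+SK/\alpha)$ is positive and sums to one. By the weighted AM--GM inequality, $M^{1-\alpha}(M+SK/\alpha)^\alpha\le M+SK$.

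It remains to check the claim on edges with $v_t(e)>0$. For these, $C_t(e)>2K\ge16L$. Thus $\sqrt p\ge\sqrt{C_t(e)}-\sqrt L\ge\frac34\sqrt{C_t(e)}$, so $p\ge C_t(e)/2>K$. Now \eqref{eq:gm} gives
\[
Q'(e)^{1-\alpha}G(e)^\alpha\ \ge\ \frac{p-K}{M+SK}\ \ge\ \frac pM\Big(1-\frac Kp-\frac{SK}M\Big)\ \ge\ Q(e)\,v_t(e),
\]
as required.\qed

\subsection{Proof of Lemma~\ref{lem:holder}}

Suppose that $U\le V^{1-\alpha}G^\alpha$ on edges, where $U,V\ge0$ and $G$ is a kernel. Multiplying along a trajectory gives $U(\tau)\le V(\tau)^{1-\alpha}G(\tau)^\alpha$. For each label $i$, apply H\"older's inequality to the sum over $\tau$ with weights $\pi(\tau)\,y(\tau)(i)$. Since $\mu(\pi,G)$ is a probability vector, we obtain
\[
\mu(\pi,U)\le\mu(\pi,V)^{1-\alpha}\mu(\pi,G)^\alpha\le\mu(\pi,V)^{1-\alpha}.
\]
By the first case of Lemma~\ref{lem:edge}, we may take $(U,V)=(v_t\hat P_t,P)$, which gives \eqref{eq:opt}. Multiplying the second case by $v_t\le v_t^{1-\alpha}$ shows that we may take $(U,V)=(v_t^2P,v_t\hat P_t)$, which gives \eqref{eq:under}.\qed

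\section{Proofs in Section~\ref{sec:analysis}}

We use the identity $\alpha^2T=25NS^2L$ from \eqref{eq:param} to simplify constants.

\subsection{Proof of Lemma~\ref{lem:t1}}

Put $\lambda_t(i)=\ln(1+\eta\hat\ell_t(i))\ge0$, so that $\tilde x_{t+1}=x_te^{-\lambda_t}$. By \eqref{eq:bias}, $\E_t[e^{\lambda_t(i)}]\le e^{\eta\kappa\ell_t(i)}$ on $\cE_t$. Hence $\exp\big(\sum_t\mathbb I\{\cE_t\}(\lambda_t(i)-\eta\kappa\ell_t(i))\big)$ has mean at most one. Apply Markov's inequality for each label, noting that $de^{-L}\le\epsilon$, and use Lemma~\ref{lem:conc}. With probability at least $1-2\epsilon$, all $\cE_t$ hold and
\begin{equation}\label{eq:ix}
\sum_{t=1}^T\lambda_t(i)\le\eta\kappa\sum_{t=1}^T\ell_t(i)+L\qquad\text{for every }i.
\end{equation}
The rest of the proof is deterministic on this event, so $\pi^{opt}$ may depend on the whole run.

Let $u=(\mu^*)^{1-\alpha}$, which lies in every $\cX_t$ by \eqref{eq:opt}. We have $\mu^*\le u\le\mathbf 1$, and concavity gives $1\le\|u\|_1\le d^\alpha\le\kappa$. Put $\sigma=\|u+2\eta\mathbf 1\|_1\le\kappa+2\alpha$. Then $D(u\|\tilde x_1)\le\|u\|_1\ln d\le\sigma L$.

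Fix $t$ and $i$, and write $z=w_ty_t(i)\ell_t(i)\in[0,1]$, $x=x_t(i)$ and $\lambda=\lambda_t(i)$. By \eqref{eq:est},
\[
\eta z=(x+\eta+\eta z)(1-e^{-\lambda})\le x(1-e^{-\lambda})+2\eta\lambda.
\]
By the definition of $D$,
\[
\sum_ix_t(i)\big(1-e^{-\lambda_t(i)}\big)=D(u\|x_t)-D(u\|\tilde x_{t+1})+\ip{u}{\lambda_t}.
\]
Together with \eqref{eq:pyth}, these give
\[
\eta\ip{w_ty_t}{\ell_t}\le D(u\|\tilde x_t)-D(u\|\tilde x_{t+1})+\ip{u+2\eta\mathbf 1}{\lambda_t}.
\]
Summing over $t$ and applying \eqref{eq:ix}, we get
\[
\Term_1\le\frac{2\sigma L}{\eta}+\sum_{t=1}^T\ip{\kappa(u+2\eta\mathbf 1)-\mu^*}{\ell_t}\le\frac{2\sigma L}{\eta}+(\kappa\sigma-1)T.
\]
The last step holds because $\kappa(u+2\eta\mathbf 1)-\mu^*$ is nonnegative and has total mass $\kappa\sigma-1$.

Finally, $d\le2NS$ gives $1/\eta\le\sqrt{NT}\le e^{L/2}$, so $\kappa^2\le e^{\alpha L}$. Since $L\ge2$ and $2\alpha L\le1$,
\[
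\sigma\le\kappa\sigma\le\kappa^2(1+2\alpha)\le e^{2\alpha L}\le1+4\alpha L\le3.
\]
Therefore $\Term_1\le12NSL/\alpha+4\alpha LT\le5\alpha LT$.\qed

\subsection{Proof of Lemma~\ref{lem:t2}}

Regard each edge as a counter with price $k=2K$, and each row as a counter with price $k=SK$. The prices sum to $6NS^2K$. If a counter rises from $C$ to $C+c$ during an episode, where $c\ge1$, charge it $\min\{1,kc/C\}$, read as $1$ when $C=0$. By \eqref{eq:damp} and the inequality $1-\prod_ja_j\le\min\{1,\sum_j(1-a_j)\}$ for $a_j\in[0,1]$, the charges in episode $t$ sum to at least $1-v_t(\tau_t)$.

Since $k\ge1$, considering the cases $c\le C$ and $c>C$ shows that
\[
\min\Big\{1,\frac{kc}C\Big\}\le\frac{2kc}{C+c}\le2k\sum_{j=C+1}^{C+c}\frac1j.
\]
No counter exceeds $HT$, so each is charged at most $2k(1+\ln(HT))\le2kL$ in total. Using $1-w_t\le2(1-v_t(\tau_t))$, we conclude that
\[
\Term_2\le2\sum_{t=1}^T\big(1-v_t(\tau_t)\big)\le24NS^2KL=\frac{96NS^2L^2}{\alpha},
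\]
which is at most $4\alpha LT$.\qed

\subsection{Proof of Lemma~\ref{lem:t3}}

Since $\E_t[y_t]=\mu(\pi^t,P)$, the summands of $\Term_3$ are martingale differences in $[-1,1]$. By the Azuma--Hoeffding inequality, their sum exceeds $\sqrt{2TL}$ with probability at most $e^{-L}\le\epsilon$. Finally, $\sqrt{2TL}\le\alpha LT$.\qed

\subsection{Proof of Proposition~\ref{prop:neg}}

None of the following is needed for Theorem~\ref{thm:main}.

\textbf{Part (a).} \texttt{UCMD-ARMAB} uses the rewards only through the estimator in Section~4.3 of \citet{xiongli}. If arm $n$ visits $(s,a)$ exactly $c$ times in episode $t$, that estimator is
\[
\hat r_n^t(s,a)=
\begin{cases}
\min\{Hr_n^t(s,a)/c+\delta_n^t(s,a),\,1\},&c\ge1,\\
1,&c=0,
\end{cases}
\]
where the confidence width $\delta_n^t(s,a)\ge0$ is computed from visit counts and not from rewards.

Take two arms that start in state $s_0$ and move to an absorbing state $s_1$ under either action. Only activation in $s_0$ pays. In every episode, the two arms pay $(1,\frac12)$ in the first instance and $(\frac12,1)$ in the second. Since $H=2$ and $s_0$ is visited once, $\hat r_n^t(s_0,1)=1$ always, in both instances. The instances agree on all other rewards. We may therefore couple the two runs so that they use the same policies.

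Let $p_n$ be the probability that $\pi^t$ activates arm $n$ at the first epoch, so that $p_1+p_2\le1$. The two regrets in episode $t$ sum to $2-\frac32(p_1+p_2)\ge\frac12$. On every coupled run, at least one instance thus has $\Delta(T)\ge T/4$. For one of the two, this has probability at least $1/2$.

\textbf{Part (b).} We use Theorem~5.1 of \citet{auer}: for $k\ge2$ actions and $T$ rounds, there is a distribution over reward sequences $f_1,\dots,f_T\in[0,1]^k$ under which every bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{kT},T\}$ against the best fixed action.

Let the states form a complete binary tree with $k$ absorbing leaves. Both arms start at the root, and the two actions lead to the two children. Activating arm~1 at leaf $i$ in episode $t$ pays $f_t(i)$, and all other rewards are zero. In each episode the DM steers arm~1 to one leaf $i$, learns at most $f_t(i)$, and earns at most $(H-\log_2k)f_t(i)$. A fixed policy can earn exactly this amount for any fixed leaf. With $H=T=k$, it follows that
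\[
\E[\Delta(T)]\ge(k-\log_2k)\,\frac k{20}\ge\frac{k^2}{40}.
\]

To make the arms unichain, let each transition return to the root with probability $\rho>0$. The interaction has only $2k^2$ transitions, so this changes the expected regret by an amount that tends to zero with $\rho$. For small $\rho$, some fixed reward sequence therefore has $\E[\Delta(T)]\ge k^2/50$. Since $\Delta(T)\le k^2$, we get $\Pr(\Delta(T)\ge k^2/100)\ge1/100$.

\textbf{Part (c).} Given a graph on $[N]$ with $m$ edges, set $B=1$, $H=m+N$ and $S=H+1$. Each arm moves along a path of $H$ states that records the epoch, and then enters an absorbing dead state. At epoch $h\le m$, each endpoint of the $h$-th edge of the graph dies early unless it is activated. At epoch $m+n$, arm $n$ pays $1$ if it is alive and activated. There are no other rewards.

The arms alive after epoch $m$ form an independent set, and any independent set can be kept alive. Hence the reward of an episode is an integer that is at most the independence number, and the optimal policy attains this number. For a polynomially large $T$, the assumed algorithm has expected regret at most $T/2$. The reward of a uniformly chosen episode then equals the independence number with probability at least $1/2$, and never exceeds it. This places the NP-complete problem \textsc{Independent Set} in $\mathrm{RP}$.\qed

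\end{document}
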